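# A Short Proof of the Fujie–Hasebe Theorem on Principal Submatrices and the Markov–Krein Correspondence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider unitarily invariant hermitian random matrices whose empirical eigenvalue distributions have bounded expected moments of each order and converge in moments, in probability, to a deterministic probability measure $\mathfrak m$. Fujie and Hasebe proved that the difference between the eigenvalue counting measures of the matrix and of its principal submatrix converges in moments, in $L^2$, to the inverse Markov–Krein transform of $\mathfrak m$. We give a short proof. A classical use of Cramer's rule reduces the problem to comparing a diagonal entry with a normalized trace, and we make this comparison by a rotation through the angle $\pi/4$. Neither Haar integration, nor the law of the eigenvectors, nor free probability is needed. Under the same moment assumptions, the proof gives convergence in $L^p$ for every finite $p$ and requires only invariance under real orthogonal conjugation.

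## 1 Introduction

Every probability measure $\mathfrak m$ on $\mathbb R$ has an exponential representation

$$
\int_{\mathbb R}\frac{d\mathfrak m(x)}{1-zx}=\exp\left[\int_{\mathbb R}\log\frac1{1-zx}\,d\tau(x)\right],\qquad z\in\mathbb C\setminus\mathbb R, \tag{1.1}
$$

in which $\tau$ is the distributional derivative of a Rayleigh function (see Section 2.1). The resulting bijection is the Markov–Krein correspondence [14]. One calls $\mathfrak m$ the transition measure of $\tau$, and $\tau$, when it is a signed measure, the Rayleigh measure of $\mathfrak m$. Kerov [13] used the correspondence to describe the restriction of a Wigner matrix to a random hyperplane, and Bufetov [3] treated principal submatrices of Wigner and Wishart matrices. Goel and Yao [11] recorded the analogue for unitarily invariant matrices as a folklore conjecture. Fujie and Hasebe [9] proved it in the sense of moments. The purpose of this paper is to simplify the proof of their theorem.

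Call an $N\times N$ hermitian random matrix $X_N$ *rotationally invariant* if $O^{\mathsf T}X_NO$ has the same law as $X_N$ for every real orthogonal matrix $O$. Every unitarily invariant matrix has this property. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $X_N$, and let $\tilde\lambda_1,\dots,\tilde\lambda_{N-1}$ be those of its upper left corner $\tilde X_N$ of size $N-1$. Put

$$
\mathfrak m_N=\frac1N\sum_{i=1}^N\delta_{\lambda_i},\qquad
\widehat\tau_N=\sum_{i=1}^N\delta_{\lambda_i}-\sum_{j=1}^{N-1}\delta_{\tilde\lambda_j}.
$$

The two spectra interlace, so $\widehat\tau_N$ is a Rayleigh measure. Let $\widehat{\mathfrak m}_N$ be its transition measure. We write $\mathrm M_k$ for the $k$-th moment.

For unitarily invariant matrices, the following statement contains [9, Theorem 1.1], where the first limit in (1.4) is obtained in $L^2$ and the second in probability.

**Theorem 1.1.** *Let $X_N$, $N\ge1$, be rotationally invariant hermitian random matrices. Let $\mathfrak m$ be a probability measure with all moments finite, and let $\tau$ correspond to it under (1.1). Suppose that*

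$$
\sup_{N\ge1}\mathbb E[\mathrm M_k(\mathfrak m_N)]<\infty,\qquad k\in2\mathbb N, \tag{1.2}
$$

*and that, as $N\to\infty$,*

$$
\mathrm M_k(\mathfrak m_N)\to \mathrm M_k(\mathfrak m)\quad\text{in probability},\qquad k\in\mathbb N. \tag{1.3}
$$

*Then, for all $k\in\mathbb N$ and $p\in[1,\infty)$,*

$$
\mathrm M_k(\widehat\tau_N)\to \mathrm M_k(\tau)\quad\text{and}\quad \mathrm M_k(\widehat{\mathfrak m}_N)\to \mathrm M_k(\mathfrak m)\qquad\text{in }L^p. \tag{1.4}
$$

*If moreover $\mathfrak m$ is determined by its moments, then $\int f\,d\widehat{\mathfrak m}_N\to\int f\,d\mathfrak m$ in probability for every $f\in C_b(\mathbb R)$.*

The proof in [9] expands the first two moments of $\mathrm M_k(\widehat\tau_N)$ by Weingarten calculus. It then identifies the leading terms through a formula for $\mathrm M_k(\tau)$ in free cumulants. A later approach [10, Section 5] covers several matrices at once. It combines asymptotic cyclic-antimonotone independence [6] with the infinitesimal free compressions of Février and Nica [7]. See also [1, 17] for the multivariate theory.

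A shorter route can be assembled from known facts. It is classical that $\widehat{\mathfrak m}_N$ is the spectral measure of $X_N$ at the last basis vector. This is a finite-dimensional form of the Lifshits–Krein trace formula, as Kerov noted [14, Section 6], and Sodin [16, Sections 2.2.3 and 2.3.5] uses it to derive the Wigner case. Cébron, Dahlqvist and Gabriel [4, Eq. (2)] observe that, for a randomly rotated deterministic matrix, this spectral measure has the same limit as the empirical one. To reach the theorem of [9] along these lines, one would:

- represent $X_N$ as $UDU^*$, with $U$ Haar distributed and independent of $D$;
- identify the law of the weights $|U_{Ni}|^2$ as a Dirichlet law (see e.g. [8]);
- compute their covariances to bound the variance given $D$;
- add bounds in higher $L^p$ norms in order to pass to $\widehat\tau_N$.

We keep the classical reduction to the spectral measure. Our contribution is to replace these four steps by one inequality, proved in a few lines from the definition of invariance.

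**Theorem 1.2.** *Let $X_N$ be a rotationally invariant hermitian random matrix. For every Borel function $f:\mathbb R\to\mathbb R$ and every $p\in[2,\infty)$,*

$$
\mathbb E\left|\int f\,d\widehat{\mathfrak m}_N-\int f\,d\mathfrak m_N\right|^p\le\frac{2^p}{N}\,\mathbb E\int|f|^p\,d\mathfrak m_N. \tag{1.5}
$$

The idea is that a rotation through $\pi/4$ turns a difference of two diagonal entries into twice the real part of an off-diagonal entry. Off-diagonal entries are small on average, because their squared moduli along a column add up to at most the squared length of that column. The same rotation is a familiar device for computing fourth moments of Haar unitary matrices [12, Section 4.2]. Here it is applied to $f(X_N)$ itself, and no such moments are computed.

**Remark 1.3.**

(i) Take $p=2$ and $f\in C_b(\mathbb R)$ in (1.5). It follows that, for rotationally invariant matrices, weak convergence of $\mathfrak m_N$ to $\mathfrak m$ in probability implies the same for $\widehat{\mathfrak m}_N$, without any moment assumption.

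(ii) The bound (1.5) is not meant to be sharp. For $p=2$ and unitarily invariant matrices, the Dirichlet computation improves $4/N$ to $1/(N+1)$.

Section 2 recalls two classical facts about (1.1). Section 3 proves Theorems 1.2 and 1.1, in this order. Appendix A, which is not needed for either proof, revisits the two intermediate results of [9].

## 2 Preliminaries

Both facts in this section are deterministic.

### 2.1 Moments in the Markov–Krein correspondence

A Rayleigh function is a measurable function $F:\mathbb R\to[0,1]$ such that $\xi=1_{[0,\infty)}-F$ is integrable against $dx/(1+|x|)$. Integrals against $\tau=F'$ are understood by parts:

$$
\int\phi\,d\tau=\phi(0)+\int\phi'(x)\xi(x)\,dx .
$$

Suppose that $\mathfrak m$ has all moments finite. Then the integrals $\mathrm M_k(\tau)=k\int x^{k-1}\xi(x)\,dx$ converge absolutely; see [2, Theorem A (d)] and [14, Section 3.4]. As in [9], this is what gives a meaning to $\mathrm M_k(\tau)$ in Theorem 1.1.

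The exponent in (1.1) equals $\int z(1-zx)^{-1}\xi(x)\,dx$. For purely imaginary $z$ we have $|(1-zx)^{-1}-\sum_{k=0}^{n-1}(zx)^k|\le|zx|^n$. Both sides of (1.1) can therefore be expanded to any order as $z\to0$ along the imaginary axis. This gives the identity of formal power series

$$
1+\sum_{k\ge1}\mathrm M_k(\mathfrak m)z^k=\exp\left[\sum_{k\ge1}\mathrm M_k(\tau)\frac{z^k}{k}\right], \tag{2.1}
$$

found in [14, Sections 3.2 and 3.4]. Taking the formal logarithm, we obtain polynomials $Q_k$, independent of $\mathfrak m$, such that

$$
\mathrm M_k(\tau)=Q_k\big(\mathrm M_1(\mathfrak m),\dots,\mathrm M_k(\mathfrak m)\big). \tag{2.2}
$$

This applies in particular to the pair $(\widehat{\mathfrak m}_N,\widehat\tau_N)$.

### 2.2 The transition measure as a spectral measure

By (1.1) and Cramer's rule, for $z\in\mathbb C\setminus\mathbb R$,

$$
\int\frac{d\widehat{\mathfrak m}_N(x)}{1-zx}
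=\frac{\prod_j(1-z\tilde\lambda_j)}{\prod_i(1-z\lambda_i)}
=\frac{\det(I-z\tilde X_N)}{\det(I-zX_N)}
=\big[(I-zX_N)^{-1}\big]_{NN}.
$$

A probability measure is determined by its Cauchy transform, so $\widehat{\mathfrak m}_N$ is the spectral measure of $X_N$ at the basis vector $e_N$. Thus, for every Borel function $f$,

$$
\int f\,d\widehat{\mathfrak m}_N=f(X_N)_{NN},\qquad\text{whereas}\qquad
\int f\,d\mathfrak m_N=\frac1N\sum_{j=1}^Nf(X_N)_{jj}. \tag{2.3}
$$

## 3 Proof of the main results

### 3.1 Proof of Theorem 1.2

The hermitian matrix $A=f(X_N)$ is rotationally invariant, because $O^{\mathsf T}f(X_N)O=f(O^{\mathsf T}X_NO)$. For $j<N$, let $O$ be the rotation with

$$
Oe_N=\frac{e_j+e_N}{\sqrt2},\qquad Oe_j=\frac{e_j-e_N}{\sqrt2}
$$

that fixes the other basis vectors. Then $(O^{\mathsf T}AO)_{NN}-(O^{\mathsf T}AO)_{jj}=A_{jN}+A_{Nj}$, and so

$$
A_{NN}-A_{jj}\ \overset{\text{law}}{=}\ 2\operatorname{Re}A_{jN}. \tag{3.1}
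$$

By (2.3), convexity of $|\cdot|^p$ and (3.1), the left side of (1.5) is

$$
\mathbb E\bigg|\frac1N\sum_{j=1}^N(A_{NN}-A_{jj})\bigg|^p
\le\frac1N\sum_{j<N}\mathbb E|A_{NN}-A_{jj}|^p
\le\frac{2^p}N\,\mathbb E\sum_{j=1}^N|A_{jN}|^p .
$$

Now $\sum_j|A_{jN}|^2=(A^2)_{NN}=\int f^2\,d\widehat{\mathfrak m}_N$. Since $p\ge2$, the comparison of the $\ell^p$ and $\ell^2$ norms, followed by Jensen's inequality, gives

$$
\sum_{j=1}^N|A_{jN}|^p\le\left(\int f^2\,d\widehat{\mathfrak m}_N\right)^{p/2}\le\int|f|^p\,d\widehat{\mathfrak m}_N .
$$

Finally, permutation matrices are orthogonal, so the diagonal entries of $|f|^p(X_N)$ all have the same law. By (2.3), $\mathbb E\int|f|^p\,d\widehat{\mathfrak m}_N=\mathbb E\int|f|^p\,d\mathfrak m_N$. ∎

### 3.2 Proof of Theorem 1.1

**(i) Moments of $\widehat{\mathfrak m}_N$.** It suffices to treat even integers $p$. Theorem 1.2 with $f(x)=x^k$ and assumption (1.2) give

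$$
\mathbb E|\mathrm M_k(\widehat{\mathfrak m}_N)-\mathrm M_k(\mathfrak m_N)|^p\le\frac{2^p}N\,\mathbb E[\mathrm M_{kp}(\mathfrak m_N)]\longrightarrow0 .
$$

By Jensen's inequality, $\mathbb E|\mathrm M_k(\mathfrak m_N)|^{2p}\le\mathbb E[\mathrm M_{2kp}(\mathfrak m_N)]$, which is bounded in $N$. Hence the variables $|\mathrm M_k(\mathfrak m_N)|^p$ are uniformly integrable, and the convergence (1.3) holds in $L^p$. Therefore $\mathrm M_k(\widehat{\mathfrak m}_N)\to\mathrm M_k(\mathfrak m)$ in $L^p$.

**(ii) Moments of $\widehat\tau_N$.** By Hölder's inequality, convergence in all the spaces $L^p$, $p<\infty$, is preserved under sums and products. So (i) and (2.2) give, in each of these spaces,

$$
\mathrm M_k(\widehat\tau_N)=Q_k\big(\mathrm M_1(\widehat{\mathfrak m}_N),\dots,\mathrm M_k(\widehat{\mathfrak m}_N)\big)\longrightarrow Q_k\big(\mathrm M_1(\mathfrak m),\dots,\mathrm M_k(\mathfrak m)\big)=\mathrm M_k(\tau).
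$$

**(iii) Weak convergence.** Suppose that $\mathfrak m$ is determined by its moments. The classical moment theorem [5, Theorem 4.5.5] says that probability measures whose moments are all finite and converge to those of $\mathfrak m$ converge weakly to $\mathfrak m$.

Fix $f\in C_b(\mathbb R)$ and $\epsilon>0$. There is an $n$ such that every probability measure $\mathfrak p$ with all moments finite satisfies

$$
\max_{k\le n}|\mathrm M_k(\mathfrak p)-\mathrm M_k(\mathfrak m)|<\frac1n
\quad\Longrightarrow\quad
\left|\int f\,d\mathfrak p-\int f\,d\mathfrak m\right|<\epsilon .
$$

Indeed, a sequence of counterexamples, one for each $n$, would contradict the moment theorem. By (i), the measure $\mathfrak p=\widehat{\mathfrak m}_N$ satisfies the condition on the left with probability tending to one. ∎

## A Appendix

The original proof passes through two results that we have bypassed. Both also have short proofs.

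Let $\tau_N$ be the Rayleigh measure of $\mathfrak m_N$. For unitarily invariant matrices and $\ell\in\{1,2\}$, the next estimate is [9, Theorem 3.7]. The case $\ell\ge3$ is left open in [9, Remark 3.8].

**Proposition A.1.** *If the matrices $X_N$ are rotationally invariant and satisfy (1.2), then for all fixed $k,\ell\in\mathbb N$,*

$$
\mathbb E[\mathrm M_k(\widehat\tau_N)^\ell]=\mathbb E[\mathrm M_k(\tau_N)^\ell]+O(1/N).
$$

*Proof.* For $i\le k$, put $a_i=\mathrm M_i(\mathfrak m_N)$ and $\Delta_i=\mathrm M_i(\widehat{\mathfrak m}_N)-a_i$. By (1.2), Jensen's inequality and Theorem 1.2, these variables and each absolute moment of $\mathfrak m_N$ are bounded in every $L^p$, $p<\infty$, uniformly in $N$.

By (2.2), we must estimate the expectation of $Q_k(a+\Delta)^\ell-Q_k(a)^\ell$. This is a finite sum of terms $q(a)\Delta_{i_1}\cdots\Delta_{i_r}$, where $r\ge1$ and the real polynomials $q$ do not depend on $N$.

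Conjugating $X_N$ does not change $a$, so $\mathbb E[q(a)(X_N^i)_{jj}]$ is independent of $j$. By (2.3), the terms with $r=1$ have expectation zero.

For $r\ge2$, put $w=1+q(a)^2$ and bound the absolute value of the term by $w\sum_{s=1}^r|\Delta_{i_s}|^r$. Since $w$ is unchanged by conjugation, $X_N$ remains rotationally invariant under the probability measure $w\,d\mathbb P/\mathbb E[w]$. Theorem 1.2 for this measure, followed by the Cauchy–Schwarz inequality, gives

$$
\mathbb E\big[w|\Delta_i|^r\big]\le\frac{2^r}N\,\mathbb E\left[w\int|x|^{ir}\,d\mathfrak m_N\right]=O(1/N).
$$

This proves the estimate. ∎

The second result is [9, Theorem 1.3]. Let $\mathrm{NC}(k)$ be the set of non-crossing partitions of $\{1,\dots,k\}$. The free cumulants $R_n$ of $\mathfrak m$ are defined by $\mathrm M_k(\mathfrak m)=\sum_{\rho\in\mathrm{NC}(k)}R_\rho$, where $R_\rho=\prod_{B\in\rho}R_{|B|}$. The proof below rescales all cumulants by a parameter and differentiates, in the spirit of the infinitesimal compressions in [7, 10].

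**Proposition A.2.** *If $\mathfrak m$ has all moments finite and $\tau$ corresponds to it under (1.1), then*

$$
\mathrm M_k(\tau)=\sum_{\rho\in\mathrm{NC}(k)}(k+1-|\rho|)R_\rho,\qquad k\in\mathbb N.
$$

*Proof.* Consider the formal series

$$
C(u)=\sum_{n\ge1}R_nu^n,\qquad H(z,t)=1+\sum_{k\ge1}z^k\sum_{\rho\in\mathrm{NC}(k)}t^{|\rho|}R_\rho .
$$

If the block containing $1$ has $n$ elements, the rest of the partition consists of $n$ arbitrary, possibly empty, non-crossing partitions, one after each element. This gives the standard equation $H=1+tC(zH)$; see [15, Lecture 10]. Differentiate it in $z$ and in $t$, set $t=1$, and write $c=zC'(zH)$. We obtain

$$
(1-c)(H+z\partial_zH)=H,\qquad(1-c)\,\partial_tH=H-1 .
$$

Hence

$$
H+z\partial_zH-\partial_tH=\frac1{1-c}=1+\frac{z\partial_zH}{H}.
$$

The coefficient of $z^k$ on the left is the asserted sum. On the right it is $\mathrm M_k(\tau)$, by (2.1). ∎
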